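# Convergence and Jamming of Gradient Projection under the Stepsize Rules of Wolfe and Curry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the gradient projection method on a closed convex set $X\subset R^n$ when the search along the projection arc is stopped by a test on the slope of the cost, as in the rules of Wolfe and Curry. Unlike the Armijo rule, these rules are sensitive to the shape of $X$. We characterize the sets on which Wolfe's rule yields only stationary limit points for every $C^1$ cost and every choice of its constants. They include polyhedra, $C^2$-cone reducible sets, and sets defined by finitely many convex analytic inequalities with a Slater point. Curry's rule yields only stationary limit points on these sets too. In general it does not. For a strongly convex quadratic in three variables, stopping at the first local minimum along the arc can lead to a nonstationary limit, both on a semialgebraic set and on a set defined by two strongly convex $C^\infty$ inequalities with a Slater point.

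## 1. Introduction

Let $X\subset R^n$ be nonempty, closed and convex, and let $f:R^n\to R$ be continuously differentiable. Our problem is

$$\text{minimize } f(x)\quad\text{subject to } x\in X. \tag{1}$$

We write $P$ for the projection on $X$, $N(x)$ for the normal cone at $x\in X$, and $z(x)=-\nabla f(x)$. A point $x\in X$ is stationary if $z(x)\in N(x)$. The projection arc from $x$, and the cost along it, are

$$x(\alpha)=P[x+\alpha z(x)],\qquad \phi(\alpha)=f[x(\alpha)],\qquad \alpha\ge0. \tag{2}$$

The gradient projection method is $x_{k+1}=x_k(\alpha_k)$, with $x_0\in X$ and $\alpha_k>0$. We abbreviate $z_k=z(x_k)$ and $\phi_k(\alpha)=f[x_k(\alpha)]$.

Gafni and Bertsekas [1] proved that every limit point is stationary, whatever the set $X$, if $\alpha_k$ is chosen by the Armijo rule of [2] or by a Goldstein rule. Their main tool is that

$$\|x(\alpha)-x\|/\alpha\quad\text{is nonincreasing in }\alpha>0. \tag{3}$$

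These two rules compare values of $\phi$. The classical rules of Curry [3] and Wolfe [4] look instead at its slope. Along an arc, a small slope may only mean that the arc has slowed down. We ask on which sets $X$ such rules can be trusted.

The arc has a right derivative at $0$, namely the projection of $z(x)$ on the tangent cone (Zarantonello [5]). Hence, using (3),

$$\phi'(0)=-\operatorname{dist}[z(x),N(x)]^2,\qquad \|x(\alpha)-x\|\le\alpha\operatorname{dist}[z(x),N(x)]. \tag{4}$$

Outside $X$ the projection need not have directional derivatives (Kruskal [6]). We therefore measure the slope at $\alpha>0$ by Clarke's derivative

$$\phi^\circ(\alpha)=\limsup_{\alpha'\to\alpha,\ t\downarrow0}\frac{\phi(\alpha'+t)-\phi(\alpha')}{t}.$$

**Wolfe's rule**, with constants $0<\sigma<\eta<1$, requires

$$f(x_k)-f(x_{k+1})\ge\sigma\langle z_k,x_{k+1}-x_k\rangle,\qquad \phi_k^\circ(\alpha_k)\ge\eta\,\phi_k'(0). \tag{5}$$

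**Curry's rule** requires

$$\phi_k\text{ nonincreasing on }[0,\alpha_k],\qquad \phi_k^\circ(\alpha_k)\ge0. \tag{6}$$

In both rules we allow a fixed bound $\alpha_k\le s$, with $0<s\le\infty$, and waive the slope condition when $\alpha_k=s$.

The first local minimizer of $\phi_k$ satisfies (6). By (4), conditions (5) follow from the strong Wolfe conditions

$$\phi_k(\alpha_k)\le\phi_k(0)+\sigma\alpha_k\phi_k'(0),\qquad |\phi_k'(\alpha_k)|\le\eta|\phi_k'(0)|. \tag{7}$$

If $f$ is bounded below on $X$, a Wolfe step from a nonstationary point is obtained by minimizing $\phi_k(\alpha)-\sigma\alpha\phi_k'(0)$.

Global minimization along the arc was treated by McCormick and Tapia [7]. The closest earlier work is that of Phelps [8], who proved stationarity of limit points under Curry's rule for special sets, such as smooth bodies and orthants. He works in Hilbert space, which we do not consider. For bound constraints, the first local minimizer of a quadratic model along the arc is the generalized Cauchy point of [9]. Also for bound constraints, Ferry, Gill, Wong and Zhang [10] have developed a quasi-Wolfe search with general search directions. For the gradient direction their conditions imply (5). Wolfe's well known example of jamming [11] concerns a different method, which does not search along the projection arc.

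The purpose of this paper is to identify the property of $X$ on which Wolfe's rule depends, and to show that Curry's rule can fail. Let $D$ be the set, of full measure, on which $P$ has a Jacobian $P'$.

**Definition:** The set $X$ is *radially regular* at $\bar x\in X$ if, for every sequence $p_j\in D$ such that

$$p_j\to\bar x,\qquad P(p_j)\ne\bar x,\qquad \frac{\bar x-P(p_j)}{\|\bar x-P(p_j)\|}\to v\notin N(\bar x), \tag{8}$$

we have $P'(p_j)v\to v$.

Roughly, the curvature of the boundary in the direction pointing to $\bar x$ must not blow up. Since $P'(p)[p-P(p)]=0$, the condition says that along the sequences (8)

$$P(p)-\bar x-P'(p)(p-\bar x)=o(\|P(p)-\bar x\|).$$

Semismoothness of $P$ involves the weaker remainder $o(\|p-\bar x\|)$.

**Proposition 1:** Let $\bar x\in X$.

(a) If $X$ is radially regular at $\bar x$, and $\bar x$ is a limit point of a sequence generated by Wolfe's rule or by Curry's rule, then $\bar x$ is stationary.

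(b) If $X$ is not radially regular at $\bar x$, there are a $C^1$ function $f$ for which $\bar x$ is not stationary, and a number $\eta_0<1$, with the following property. Whenever $\eta_0<\eta<1$ and $0<\sigma<\eta$, some sequence generated by Wolfe's rule, and even satisfying (7), converges to $\bar x$.

**Proposition 2:** The set $X$ is radially regular at $\bar x\in X$ in each of the following cases.

(a) Some local $C^{1,1}$ diffeomorphism takes $\bar x$ to $0$ and takes $X$ near $\bar x$ onto a cone near $0$.

(b) $X=\{y\mid g_i(y)\le0,\ i=1,\dots,m\}$, where the $g_i$ are convex and real analytic on $R^n$ and are all negative at some common point (a Slater point).

Case (a) covers polyhedra, bodies with $C^{1,1}$ boundary, and all $C^2$-cone reducible sets, among them the second order and semidefinite cones [12].

For a simple irregular set, take the unit disc of the $\ell_p$ norm with $1<p<2$. Its curvature $\kappa(y)$ tends to infinity as $y\to(0,1)$. At distance $\kappa(y)^{-1/2}$ from $y$ along the outer normal, $P'$ has norm $1/(1+\kappa(y)^{1/2})\to0$. So Wolfe's rule can fail on this disc.

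We do not claim that radial regularity is necessary for Curry's rule. The next two results show that this rule can fail even for the strongly convex quadratic

$$f(a,b,c)=c-a+a^2+ab+b^2+c^2. \tag{9}$$

**Proposition 3:** Let $f$ be given by (9), and let

$$X=\{(a,b,c)\mid t^6/6+bt^2+at+c\ge0\ \text{ for all } t\in R\}.$$

The origin is not stationary. Yet there are starting points arbitrarily near it from which Curry's rule determines every stepsize uniquely, as a strict local minimizer of $\phi_k$, and $x_k\to0$.

This set is semialgebraic, so its projection is semismooth [13]. The starting points are specially chosen. In the next example they fill an open part of the boundary, and no search that only moves downhill along the arc escapes. The example also shows that "analytic" cannot be replaced by "$C^\infty$" in Proposition 2(b).

**Proposition 4:** Let $f$ be given by (9). There are a set $X\subset R^3$, defined by two strongly convex $C^\infty$ inequalities with a Slater point, and a nonempty relatively open subset $U$ of its boundary, with the following property. If $x_0\in U$ and each $\phi_k$ is nonincreasing on $[0,\alpha_k]$, then $\{x_k\}$ converges to a nonstationary point.

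The proofs occupy Sections 2 and 3. Recall that $P$ is the gradient of the convex function

$$\psi(p)=\max_{y\in X}\{\langle p,y\rangle-\tfrac12\|y\|^2\}.$$

Thus for $p\in D$ the matrix $A=P'(p)$ is symmetric, $0\le A\le I$, and

$$\|Ad-d\|^2\le1-\langle d,Ad\rangle\qquad\text{whenever }\|d\|=1. \tag{10}$$

The following lemma connects $P'$ with the geometry of $X$.

**Lemma 5:** Let $p\in D$, $y=P(p)$, $\nu=p-y$ and $A=P'(p)$.

(a) If $\|d\|=1$ and $\operatorname{dist}(y+td,X)\le Ct^2$ for all sufficiently small $|t|$, then $\|Ad-d\|^2\le2C\|\nu\|$.

(b) If $\theta\ge1$, then $y+\theta\nu\in D$ and $P'(y+\theta\nu)\le A$.

**Proof:** (a) Choose $y_t\in X$ with $\|y_t-y-td\|\le Ct^2$. Since $\langle\nu,y_t-y\rangle\le0$ for both signs of $t$, we have $\langle\nu,d\rangle=0$. Put $M=1+2C\|\nu\|$ and use $y_t$ in the maximum defining $\psi(p+Mtd)$. This gives

$$\psi(p+Mtd)-\psi(p)-Mt\langle y,d\rangle\ \ge\ \langle\nu+Mtd,\,y_t-y\rangle-\tfrac12\|y_t-y\|^2\ \ge\ \tfrac12Mt^2+O(|t|^3).$$

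The left side equals $\frac12M^2t^2\langle d,Ad\rangle+o(t^2)$. Hence $\langle d,Ad\rangle\ge1/M$, and (10) completes the proof.

(b) The map $F_\theta(q)=P(q)+\theta[q-P(q)]$ satisfies $P\circ F_\theta=P$ and has the continuous inverse $F_{1/\theta}$. Its Jacobian at $p$ is $A+\theta(I-A)$, which is invertible. So $F_{1/\theta}$ is differentiable at $y+\theta\nu$, and therefore so is $P=P\circ F_{1/\theta}$. Its Jacobian there is $A[A+\theta(I-A)]^{-1}\le A$. Q.E.D.

## 2. Proofs of Propositions 1 and 2

The projection theorem gives, for $x\in X$ and $\alpha>0$,

$$z(x)-\frac{x(\alpha)-x}{\alpha}\in N[x(\alpha)],\qquad \langle z(x),x(\alpha)-x\rangle\ge\frac{\|x(\alpha)-x\|^2}{\alpha}. \tag{11}$$

Also, $\langle z(x),x(\alpha)\rangle$ is nondecreasing in $\alpha$, because $P$ is monotone.

**Proof of Proposition 1(a):** Suppose that $\bar x$ is not stationary. Put $\bar z=z(\bar x)$, $u_k=x_{k+1}-x_k$ and $w_k=u_k/\alpha_k$. Under either rule $f(x_k)\downarrow f(\bar x)$.

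*Step 1: $x_k\to\bar x$ and $\sum\alpha_k<\infty$.* Let $3\gamma=\|\bar x(1)-\bar x\|>0$. By (3), (11) and the mean value theorem, there are $\delta,\bar\alpha>0$ such that for $x\in X$ with $\|x-\bar x\|\le\delta$ and for $0<\alpha\le\bar\alpha$,

$$\|x(\alpha)-x\|\ge2\gamma\alpha,\qquad f(x)-f[x(\alpha)]\ge\gamma\|x(\alpha)-x\|. \tag{12}$$

Suppose $\|x_k-\bar x\|\le\delta$ and $\alpha_k>\bar\alpha$. Comparison with $x_k(\bar\alpha)$ shows that $f$ decreases by at least $2\gamma^2\bar\alpha$ under Curry's rule, and by at least $4\sigma\gamma^2\bar\alpha$ under Wolfe's rule. This can happen only finitely often. So for large $k$, the inequality $\|x_k-\bar x\|\le\delta$ implies

$$2\gamma^2\alpha_k\le\gamma\|u_k\|\le f(x_k)-f(x_{k+1}). \tag{13}$$

Take a large $k$ with $\|x_k-\bar x\|+[f(x_k)-f(\bar x)]/\gamma\le\delta$. By induction, all later iterates lie within $\delta$ of $\bar x$ and satisfy (13). Summing (13) proves the claim. In particular, under either rule there is an $\eta<1$ with

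$$\phi_k^\circ(\alpha_k)\ge\eta\,\phi_k'(0)\qquad\text{for all large }k. \tag{14}$$

*Step 2: the direction of approach.* The $w_k$ are bounded, and $\ell=\liminf\|w_k\|\ge2\gamma$. By (11),

$$\langle\bar z,u_j\rangle\ge(\|w_j\|-\|z_j-\bar z\|)\,\|u_j\|.$$

Summing over $j\ge k$ shows that $x_k\ne\bar x$ for large $k$, and that the unit vectors $v_k=(\bar x-x_k)/\|\bar x-x_k\|$ satisfy

$$\liminf\,\langle\bar z,v_k\rangle\ge\ell. \tag{15}$$

Next, $z_j-w_j\in N(x_{j+1})$ and the graph of $N$ is closed, so $\operatorname{dist}[\bar z-w_j,N(\bar x)]\to0$. Averaging over $j\ge k$ with weights $\alpha_j$ gives

$$\operatorname{dist}[\bar z-\bar w_k,N(\bar x)]\to0,\qquad\text{where }\ \bar w_k=\frac{\bar x-x_k}{\sum_{j\ge k}\alpha_j}.$$

The $\bar w_k$ are bounded positive multiples of the $v_k$. If a limit point of $\{v_k\}$ were in the convex cone $N(\bar x)$, it would follow that $\bar z\in N(\bar x)$. Hence no limit point of $\{v_k\}$ lies in $N(\bar x)$.

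*Step 3: comparison of slopes.* Choose a subsequence $K$ along which $\|w_{k-1}\|\to\ell$ and $v_{k+1}\to v$. As in Calamai and Moré [14], the inclusion $z_{k-1}-w_{k-1}\in N(x_k)$ and (4) give

$$-\phi_k'(0)\le(\|w_{k-1}\|+\|z_k-z_{k-1}\|)^2\to\ell^2,\qquad k\in K. \tag{16}$$

The Clarke derivative of the locally Lipschitz function $f\circ P$ is the upper limit of its ordinary derivatives at nearby points of $D$ [15, Section 2.5]. So there is $p_k\in D$, within distance $\|x_{k+1}-\bar x\|/k$ of $x_k+\alpha_kz_k$, such that $A_k=P'(p_k)$ satisfies

$$\phi_k^\circ(\alpha_k)\le-\langle z[P(p_k)],A_kz_k\rangle+1/k=-\langle\bar z,A_k\bar z\rangle+o(1).$$

By Step 2 the sequence $\{p_k\}_K$ satisfies (8), so $A_kv\to v$. The Cauchy–Schwarz inequality for $A_k$ and (15) now give

$$\langle\bar z,A_k\bar z\rangle\ge\langle\bar z,A_kv\rangle^2\to\langle\bar z,v\rangle^2\ge\ell^2.$$

Together with (14) and (16), this yields $\ell^2\le\eta\ell^2$, a contradiction. Q.E.D.

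**Proof of Proposition 1(b):** By (10) there are $\eta_0\in(0,1)$ and a sequence $p_k\in D$ satisfying (8) such that $A_k=P'(p_k)$ has $\langle v,A_kv\rangle\le\eta_0$. Put $x_k=P(p_k)$ and $\delta_k=\|x_k-\bar x\|$.

If $p_k\in X$, then $P$ fixes the segment from $p_k$ to $\bar x$, so $A_k$ fixes $\bar x-x_k$. This is impossible for large $k$. We may therefore write $p_k=x_k+\lambda_k\nu_k$, with $\|\nu_k\|=1$ and $0<\lambda_k\to0$, and assume that $\nu_k\to\nu\in N(\bar x)$. Note that $\langle\nu,v\rangle\ge0$.

Since $v\notin N(\bar x)$, we can fix $\theta>0$ with $\bar z=v+\theta\nu\notin N(\bar x)$. Passing to a subsequence, we may assume that

$$\delta_{k+1}\le\delta_k/(k+4),\qquad \lambda_{k+1}\le\theta\delta_k.$$

Define

$$\alpha_k=\delta_k,\qquad z_k=\frac{x_{k+1}-x_k}{\delta_k}+\theta\nu_{k+1}.$$

Then $z_k\to\bar z$ and $P(x_k+\alpha_kz_k)=x_{k+1}$.

Let $\chi$ be a smooth function, equal to $1$ near $0$ and supported in the ball of radius $1/2$ about $0$. Set

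$$f(y)=-\langle\bar z,y\rangle-\sum_k\chi\!\left(\frac{y-x_k}{\delta_k}\right)\langle z_k-\bar z,\,y-x_k\rangle .$$

The terms have disjoint supports and $C^1$ norms $O(\|z_k-\bar z\|)$, so $f$ is $C^1$. Moreover $z(x_k)=z_k$ and $z(\bar x)=\bar z$. Thus $\bar x$ is not stationary.

It remains to check (7). By (4),

$$\|x_{k+1}-x_k\|/\alpha_k\le\operatorname{dist}[z_k,N(x_k)]\le\|z_k-\theta\nu_k\|.$$

Both outer terms tend to $1$, so $\phi_k'(0)\to-1$. Also

$$\frac{f(x_k)-f(x_{k+1})}{\alpha_k}\to\langle\bar z,v\rangle\ge1.$$

By Lemma 5(b), $B_k=P'(x_k+\alpha_kz_k)$ exists and $0\le B_k\le A_{k+1}$. Since $B_k\nu_{k+1}=0$,

$$|\phi_k'(\alpha_k)|=|\langle z_{k+1},B_kz_k\rangle|=\langle v,B_kv\rangle+o(1)\le\eta_0+o(1).$$

Hence (7) and $\alpha_k<s$ hold for all large $k$, and we discard the earlier terms. Q.E.D.

**Proof of Proposition 2:** By Lemma 5(a), it suffices to find a constant $C$ with the following property. If $y_j\to\bar x$ in $X$ and $(\bar x-y_j)/\|\bar x-y_j\|\to v$, then for large $j$ there are unit vectors $d_j\to v$ with $\operatorname{dist}(y_j+td_j,X)\le Ct^2$ for small $|t|$. The admissible range of $t$ may depend on $j$.

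(a) Let $\Phi$ be the diffeomorphism. For small $|t|$, the curve $\xi_j(t)=\Phi^{-1}[(1-t)\Phi(y_j)]$ lies in $X$. Uniformly in $j$,

$$\xi_j'(0)=\bar x-y_j+O(\|\bar x-y_j\|^2),\qquad \xi_j(t)=y_j+t\xi_j'(0)+O(t^2\|\bar x-y_j\|^2).$$

Take $d_j=\xi_j'(0)/\|\xi_j'(0)\|$.

(b) Let $G=\max_i g_i$. Moving toward the Slater point shows that $\operatorname{dist}(y,X)\le C'\max\{G(y),0\}$ near $\bar x$. For an index set $I$, put

$$L_I(y)=\{d\mid\langle\nabla g_i(y),d\rangle=0\ \text{ for all } i\in I\}.$$

If $I$ is the active set at $y\in X$ and $d\in L_I(y)$ is a unit vector, then $G(y+td)\le C''t^2$ for small $|t|$. The constant $C''$ is uniform for $y$ near $\bar x$.

It remains to show that, for each $I$ and each $\epsilon>0$, the set

$$E=\{y\ne\bar x\mid g_i(y)=0\text{ for } i\in I,\ \ \operatorname{dist}[\bar x-y,L_I(y)]\ge\epsilon\|\bar x-y\|\}$$

does not accumulate at $\bar x$. This is the usual argument for Whitney's secant condition. By the Tarski–Seidenberg theorem, $E$ is given by a semialgebraic condition on $y$, the $g_i(y)$ and the $\nabla g_i(y)$. It is therefore semianalytic.

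If $E$ accumulated at $\bar x$, the curve selection lemma [16] would give an analytic curve $\xi(t)=\bar x+t^rq+O(t^{r+1})$, with $r\ge1$ and $q\ne0$, lying in $E$ for small $t>0$. Then $\xi'(t)\in L_I[\xi(t)]$. But the directions of $\xi'(t)$ and of $\xi(t)-\bar x$ both tend to that of $q$. This contradicts the definition of $E$. Q.E.D.

This proof did not use the restriction $v\notin N(\bar x)$. So in cases (a) and (b), if $x=\bar x$ is nonstationary, the estimate of Step 3 applies along its own arc with $v=-x'(0)/\|x'(0)\|$. It gives $\limsup_{\alpha\downarrow0}\phi^\circ(\alpha)<0$. Hence $\phi$ decreases initially, and a Curry step from $x$ exists when $s<\infty$.

## 3. Proofs of Propositions 3 and 4

For the cost (9) we have

$$z(a,b,c)=(1-2a-b,\ -a-2b,\ -1-2c).$$

In both examples the arc meets a place where the boundary bends sharply and deflects it sideways. The sideways motion is downhill for the gradient at $x_k$, but uphill for $f$.

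**Proof of Proposition 3:** Put

$$w(t)=(t,t^2,1),\qquad d(t)=(-2t,1,t^2),\qquad e(t)=(1,0,-t),$$

$$Y(t,b)=(-t^5,\,0,\,5t^6/6)+b\,d(t).$$

The polynomial in $u$ associated with the point $Y(t,b)$ is

$$(u-t)^2\left[b+\tfrac12t^4+\tfrac16(u+t)^2(u^2+2t^2)\right].$$

So if $b\ge-t^4/2$, then $Y(t,b)\in X$ and $-w(t)\in N[Y(t,b)]$. Since $f$ is convex and $f[Y(t,0)]<0$ for small $t<0$, the origin is not stationary. We also record that $\partial Y/\partial t=-(5t^4+2b)\,e(t)$.

We analyze one step from $x=Y(\tau,\beta)$, where $(\tau,\beta)$ lies in

$$W=\{(\tau,\beta)\mid 0<\tau\le\varepsilon,\ |\beta|\le2\tau^{10}\}$$

and $\varepsilon$ is small. Put $\delta=\tau^5$. All $O$-terms have absolute constants, and $A\approx B$ means $A=B[1+O(\tau)]$. The components of $z=z(x)$ satisfy $z_1\approx1$, $z_2\approx\delta$ and $z_3\approx-1$.

*Step 1: a parametrization of the arc.* For $0\le t\le\tau$, consider the equation

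$$Y(t,b)=x+\alpha z+\lambda w(t) \tag{17}$$

in the unknowns $\alpha,\lambda,b$. It is the linear system

$$\alpha z+\lambda w(t)-(b-\beta)d(t)=\int_t^\tau(5u^4+2\beta)e(u)\,du=(\tau^5-t^5)\,[(1,0,0)+O(\tau)].$$

Its matrix is invertible at $t=\tau=\beta=0$. The solution is therefore analytic in $(t,\tau,\beta)$ near $0$, and in particular has bounded derivatives. It satisfies

$$\alpha\approx\lambda\approx\tau^5-t^5,\qquad b=\beta+\alpha z_2+\lambda t^2. \tag{18}$$

Write $y(t)=Y(t,b(t))$ and $\kappa=5t^4+2b$, and let a dot denote $d/dt$. The vector

$$\tilde e=e+(2t+t^3)\,d/\|d\|^2$$

is orthogonal to $d$ and to $w$, and $\langle\dot w,\tilde e\rangle=1$. The vector $d$ is orthogonal to $w$ and to $\dot w$. We have

$$\dot y=-\kappa\tilde e+\mu d,\qquad \mu=\dot b+\kappa(2t+t^3)/\|d\|^2. \tag{19}$$

Differentiating (17) and taking inner products with $\tilde e$ and $d$ gives

$$\dot\alpha=-\frac{\lambda+\kappa\|\tilde e\|^2}{\langle z,\tilde e\rangle},\qquad \mu=\frac{\dot\alpha\,h}{\|d\|^2},\qquad\text{where }\ h(t)=\langle z,d\rangle=z_2-2tz_1+t^2z_3. \tag{20}$$

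Here $\|\tilde e\|\approx\|d\|\approx\langle z,\tilde e\rangle\approx1$ and $\dot h\approx-2$. So $h$ has a single zero $t^*\approx\delta/2$ in $[0,\tau]$, and $h\approx-2(t-t^*)$. By (18), the number $b^*=b(t^*)$, which is continuous on $W$, satisfies

$$b^*=\beta+\delta^2[1+O(\tau)]. \tag{21}$$

For $\delta/4\le t\le2\sqrt\delta$, (18) gives $\lambda\approx\delta$ and $\kappa=O(\delta^2)$. Hence $\dot\alpha\approx-\delta$ and $\mu\approx2\delta(t-t^*)$. By (19), $b$ solves a linear equation of the form $\dot b+O(t)\,b=\mu+O(t^5)$. Integrating from $t^*$ gives, in this range,

$$b(t)=b^*[1+O(\tau)]+\delta(t-t^*)^2[1+O(\tau)]+O(t^6). \tag{22}$$

Call $(\tau,\beta)\in W$ *good* if $|b^*|\le\tau\delta^4$. For a good pair, $b(t)\ge-t^4/8$ on all of $[\delta/4,\tau]$. This follows from (22) when $t\le2\sqrt\delta$, and from $b\ge\beta\ge-2\delta^2$ when $t\ge2\sqrt\delta$.

On this interval we therefore have $y(t)\in X$, $\lambda\ge0$, $\kappa>0$ and $\dot\alpha<0$. By (17), $y(t)=x(\alpha(t))$. As $t$ decreases from $\tau$, the point $y(t)$ traces the arc from its beginning.

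*Step 2: the first local minimum.* Let $(\tau,\beta)$ be good, and put $h^+(t)=\langle z[y(t)],d\rangle$. By (18), the second component of $z[y(t)]$ is $t^5+2bt-2b=O(\tau t)$ on $[\delta/4,\tau]$. Hence $h^+\approx-2t$ there. By (19) and (20),

$$\Psi(t):=\frac{d}{dt}f[y(t)]=\kappa\,\langle z[y(t)],\tilde e\rangle-\frac{\dot\alpha\,h\,h^+}{\|d\|^2},\qquad \langle z[y(t)],\tilde e\rangle\approx1.$$

For $t\ge t^*$ the first term is positive and $\dot\alpha hh^+\le0$. Thus $\Psi>0$ on $[t^*,\tau]$.

On $J=[t^*-\delta^2,t^*]$, relations (19), (20) and (22) give

$$\kappa\approx\tfrac5{16}\delta^4,\qquad \dot\kappa=O(\delta^3),\qquad h=O(\delta^2),\qquad \dot\alpha\approx h^+\approx-\delta.$$

Consequently

$$\Psi(t^*)\approx\tfrac5{16}\delta^4,\qquad \dot\Psi=-\dot\alpha\,\dot h\,h^+/\|d\|^2+O(\delta^3)\approx2\delta^2\quad\text{on }J.$$

So $\Psi$ has exactly one zero $\tau^+$ in $J$. This zero is simple, and it depends continuously on the good pair.

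Since $\phi'(\alpha(t))=\Psi(t)/\dot\alpha(t)$, the derivative $\phi'$ is negative on $[0,\alpha(\tau^+))$ and changes sign at $\alpha(\tau^+)$. Also $\alpha(\tau^+)\approx\delta$, which is less than $s$ for small $\varepsilon$. This is therefore the unique Curry step, and it is a strict local minimizer. By (22), it leads to $Y(\tau^+,\beta^+)$, where

$$\tau^+\approx\tau^5/2,\qquad \beta^+=b^*[1+O(\tau)]+O(\delta^5). \tag{23}$$

*Step 3: choice of the starting point.* Fix $\tau_0\in(0,\varepsilon]$. We construct nested compact intervals $I_k$ of values of $\beta_0$ with these properties:

- The first $k$ Curry steps from $Y(\tau_0,\beta_0)$ are as in Step 2, and lead to $Y(\tau_k,\beta_k)$.
- The pair $(\tau_k,\beta_k)$ is continuous on $I_k$ and lies in $W$.
- The ratio $\beta_k/\tau_k^{10}$ takes both values $\pm2$ on $I_k$.

Begin with $I_0=[-2\tau_0^{10},2\tau_0^{10}]$. Given $I_k$, evaluate $b^*$ and $\delta$ at $(\tau_k,\beta_k)$. By (21), the continuous function $b^*/(\tau_k\delta^4)$ takes values below $-1$ and above $1$ on $I_k$. It therefore maps some compact subinterval onto $[-1,1]$.

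On that subinterval the pair is good. By (23), $\beta_{k+1}/\tau_{k+1}^{10}$ takes values there below $-2$ and above $2$. It maps some smaller compact interval onto $[-2,2]$, and we take this interval as $I_{k+1}$.

For $\beta_0\in\bigcap_kI_k$, every step is as in Step 2, and $\tau_{k+1}\le\tau_k^5$. Hence $x_k\to0$. Q.E.D.

**Proof of Proposition 4:** Write $y=(a,b,c)$, and let $e_1,e_2,e_3$ be the coordinate vectors. Put

$$g(y)=\tfrac12\|y\|^2-c,\qquad \rho(y)=(1-b)f(y),\qquad \omega(y)=\epsilon\,\chi(y)\,\Omega[\rho(y)].$$

Here $\chi$ is smooth, has compact support, and equals $1$ near $0$. The $C^\infty$ function $\Omega$ is $e^{-1/t}\sin(\ln t)$ for $t>0$ and $0$ for $t\le0$. For small $\epsilon>0$, the functions $g\pm\omega$ are strongly convex and are negative at $e_3$. Let

$$X=\{y\mid g(y)+\omega(y)\le0,\ \ g(y)-\omega(y)\le0\}.$$

We consider points $x\in\partial X$ with $\|x\|\le r$, and stepsizes $0<\alpha\le r$. The symbol $o(1)$ denotes a quantity that is uniformly small as $r\to0$. All outer unit normals near $0$ are $-e_3+o(1)$, whereas $z(x)=e_1-e_3+o(1)$. We may therefore assume that no point of $X$ within distance $r$ of $0$ is stationary.

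For the same reason $x+\alpha z(x)\notin X$. Thus $x(\alpha)\in\partial X$ and

$$\nu(\alpha):=x+\alpha z(x)-x(\alpha)\ne0.$$

The direction of $\nu(\alpha)$ is $-e_3+o(1)$, and chords of $\partial X$ near $0$ are asymptotically orthogonal to $e_3$. Hence

$$x(\alpha)-x=\alpha[e_1+o(1)],\qquad \rho(x)-\rho[x(\alpha)]=\alpha[1+o(1)]. \tag{24}$$

Near $0$, the boundary has edges along the curves $\Gamma_m=\{g=0,\ \rho=\rho_m\}$, where $\rho_m=e^{-m\pi}$. Let $d(y)=e_2+o(1)$ be the smooth unit vector field orthogonal to $\nabla g$ and $\nabla\rho$. Since $\nabla\rho=(1-b)\nabla f-fe_2$,

$$\langle\nabla f,d\rangle=\rho_m[1+o(1)]>0\qquad\text{on }\Gamma_m. \tag{25}$$

Suppose $0<\rho(x)\le r/4$, and choose $m$ with $\rho_m\le\rho(x)/3$. Define

$$\alpha''=\inf\{\alpha\mid\rho[x(\alpha)]<\rho_m\},\qquad \alpha'=\sup\{\alpha<\alpha''\mid\rho[x(\alpha)]>\rho_m\}.$$

By (24), $\alpha''<r$. The arc lies on $\Gamma_m$ for $\alpha'\le\alpha\le\alpha''$.

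The function $\Omega$ has a simple zero at $\rho_m$. So on each side of $\Gamma_m$ just one constraint is active, and it is a different one on the two sides. By continuity, $\nu(\alpha')$ is a multiple of one of the vectors $\nabla g\pm\epsilon\Omega'(\rho_m)\nabla\rho$, and $\nu(\alpha'')$ is a multiple of the other. These vectors are linearly independent and $\nu\ne0$, so $\alpha'<\alpha''$.

On $[\alpha',\alpha'']$, (24) gives $\alpha[1+o(1)]\ge2\rho_m$. Since $\langle\nabla^2f\,e_1,e_2\rangle=1$, (24) and (25) give

$$\langle z(x),d[x(\alpha)]\rangle=-\rho_m[1+o(1)]+\alpha[1+o(1)]>0.$$

Almost everywhere on this interval, the arc has derivative $\mu\,d[x(\alpha)]$ for some scalar $\mu$. Differentiating the identity $\langle\nu(\alpha),d[x(\alpha)]\rangle=0$ yields

$$\mu[1+O(\alpha)]=\langle z(x),d[x(\alpha)]\rangle>0.$$

By (25), $\phi$ is strictly increasing on $[\alpha',\alpha'']$.

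Consequently, if $\phi$ is nonincreasing on $[0,\alpha]$, then $\alpha\le\alpha'$. In that case, by (24),

$$\rho[x(\alpha)]\ge\rho_m>0,\qquad \|x(\alpha)-x\|\le2\{\rho(x)-\rho[x(\alpha)]\}.$$

Let $U=\{x\in\partial X\mid\|x\|<r/2,\ 0<\rho(x)<r/4\}$. This set is nonempty, since it contains the boundary points near $0$ with $a<0$ and $b=0$. By induction, a sequence as in the statement keeps $\rho(x_k)>0$ and has total length at most $2\rho(x_0)<r/2$. It therefore converges to a point within distance $r$ of $0$, and that point is not stationary. Q.E.D.

**Remark:** Dimension three is the smallest possible in Propositions 3 and 4. Let $X\subset R^2$ be any closed convex set, let $s<\infty$, and let $\alpha_k$ be the largest stepsize allowed by Curry's rule, assumed to exist for each $k$. Then every limit point is stationary.

Indeed, suppose $\bar x$ is a nonstationary limit point, and put $\bar z=z(\bar x)$. Step 1 of the proof of Proposition 1(a) does not use regularity, so $x_k\to\bar x$ and $\alpha_k\to0$. By maximality, for large $k$ there is $\alpha\in(\alpha_k,2\alpha_k)$ at which the arc is differentiable and $\phi_k'(\alpha)>0$. Let $d_k$ be the unit tangent there, and put $y_k=x_k(\alpha)$ and $\nu_k=x_k+\alpha z_k-y_k$.

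We have $\langle z_k,d_k\rangle\ge0>\langle z(y_k),d_k\rangle$, so $\langle\bar z,d_k\rangle\to0$. For large $k$ we have $\nu_k\ne0$, since otherwise $d_k$ would be parallel to $z_k$. Moreover $\nu_k\perp d_k$, because $\langle\nu_k,x_k(\cdot)\rangle$ is maximal at $\alpha$. Finally,

$$\alpha\langle\nu_k,z_k\rangle=\|\nu_k\|^2+\langle\nu_k,y_k-x_k\rangle>0.$$

In the plane these relations force $\nu_k/\|\nu_k\|\to\bar z/\|\bar z\|$. Hence $\bar z\in N(\bar x)$, a contradiction.
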